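# How Deep Should a Tensor Planner Be? Sharp Cost Rates in Layers, Samples and Local Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Tensor Motion Planning (GTMP) searches $M$ layers of $N$ samples, joined by a local planner. We determine, up to constants, how much longer its best chain is than the shortest path, overall or within a homotopy class. Assume smooth obstacles in $\mathbb R^d$, a shortest path that is not straight, and a sampling density bounded above and below. Let the local planner return polylines with at most $s$ links, optimally on short queries. For $M_0\le M\le N^{1/d}$, with $M_0$ a constant, and $s^{d-2/3}\le N/(\log N)^{2d-1}$, the excess length before path simplification is, with high probability, of order

$$(Ms)^{-2}+\big(Ns^{d-1/3}\big)^{-2/(2d-1)}+\big(M^d/N\big)^{2/(d-1)} .$$

For fixed $s$, a deterministic schedule with $M\to\infty$ is asymptotically optimal if and only if $N/M^d$ is unbounded. For planar polygons in general position and straight edges, the order in probability is $(MN)^{-1/2}+(M^2/N)^2$ when $M_0\le M\le\sqrt N$.

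## I. Introduction

A GTMP chain must visit one sample in every layer [1], [2]. A new layer therefore gives the chain another chance to turn, but also forces it through another random point. Coumar, Le and Kingston [1] add a third budget, the effort of the local planner. They prove cost convergence when the number of fresh samples per layer outgrows $M^d\log M$, and study the balance of local and global effort experimentally. We ask what each of the three budgets is worth.

Under the assumptions and in the range given in the abstract, the answer is the three-term law above (Theorem 1). It has three consequences.

- The best depth has order $(N/s^{d-2/3})^{1/(2d-1)}$, with some slack above it when $s$ is large. Graphs beyond that range return longer paths.
- At the best depth, multiplying $s$ by $t$ is worth multiplying $N$ by $t^{d-1/3}$.
- For fixed $s$, the logarithm in the condition of [1] can be dropped, and the resulting condition is necessary (Theorem 2).

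The main idea is to count the waypoints that a nearly shortest path can afford. With excess length $\varepsilon$, a short stretch can afford $k$ waypoints only if $k^d\lesssim N\varepsilon^{(d-1)/2}$, apart from logarithmically small $k$. Where the path turns along an obstacle, the constraint becomes $k^{d-1/3}\lesssim N\varepsilon^{d/2-1/3}$, because a waypoint at height $y$ above the obstacle costs $y^{3/2}$.

The lower bounds concern chains through samples of bounded density. This includes informed sampling around smooth obstacles. It excludes the midpoint heuristic and the simplification step of [1].

## II. Related Work

GTMP was shown to be probabilistically complete in [2]. The convergence theorem of [1] gives a sufficient schedule, with no rate and no converse. We give both, and we quantify the role of the local planner.

For unlayered roadmaps, asymptotic optimality is due to Karaman and Frazzoli [3], and Solovey and Kleinbort [4] found the critical order of the connection radius. Quantitative guarantees assume no obstacles [5] or compare with a path of fixed clearance [6], [7]. Janson, Ichter and Pavone [6] suggest using obstacle curvature to compare with the true optimum. Geodesic estimation gives upper bounds for neighborhood graphs on curved sets [8], [9]. These works use straight edges and force no visits, so the tradeoff studied here does not arise in them.

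Counting the random points that a constrained curve can visit is an established technique [10]–[12]. Our count in free space is a layered version of the first-moment bound of Berger and Torri [12]. The count along an obstacle, with its exponent $d-1/3$, is new to our knowledge. It uses the Modica–Mortola inequality [13]. Lemma 1 is an integrated form of familiar comparison arguments for geodesics with obstacles [14], [15]. For $d=2$ and $s=1$, our best rate $N^{-2/3}$ has the exponent of the perimeter deficit of a random convex hull [16].

## III. Problem Definition

Let $C_{\rm free}\subset\mathbb R^d$, $d\ge2$, be bounded, connected and open, and let $q_0,q_g\in C_{\rm free}$. Paths lie in its closure $F$, and $|P|$ denotes length. Except in Sec. V-D, $F$ is a smooth manifold with boundary.

Let $\mathcal H$ be one endpoint-fixed homotopy class of paths from $q_0$ to $q_g$, or the set of all such paths. Let $c^*$ be the least length in $\mathcal H$. We assume throughout that $c^*>\|q_0-q_g\|$.

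Constants may depend on $F,q_0,q_g,\mathcal H$ and the constants in the assumptions, but never on $M,N,s$. The values of $c,C>0$ may change from line to line.

### A. Layered Sampling Model

There are $M$ layers of $N$ samples each, drawn in some fixed order.

**Assumption 1 (Sampler).** Conditionally on the history, the law of each sample

- (a) has density at most $A$;
- (b) is at least $a>0$ times Lebesgue measure on $F\cap U$, where $U$ is a fixed neighborhood of a shortest path in $\mathcal H$.

By (a), any $k$ distinct samples have joint density at most $A^k$.

By (b), we may generate each sample by tossing an independent coin with success probability $a\,\mathrm{vol}(F\cap U)$. On success the sample is uniform on $F\cap U$, and we call it *marked*. Otherwise it follows the residual law. The marked samples of different layers are independent. Those of one layer miss a set $B\subset F\cap U$ with probability at most $e^{-aN\,\mathrm{vol}(B)}$.

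### B. Local Planners with $s$ Links

A *chain* runs from $q_0$ to $q_g$ through one *waypoint* from each layer, in order, along paths returned by the local planner. Define

$$\mathrm{gap}=\min\{|P|:P\in\mathcal H\text{ is a chain}\}-c^*,$$

with value $\infty$ if there is no such chain.

**Assumption 2 (Local planner).**

- (a) Every returned path is a polyline in $F$ with at most $s$ links.
- (b) For a fixed $\varsigma>0$, if a polyline in $F$ with at most $s$ links and length at most $\varsigma$ joins the query points, the planner returns a shortest such polyline.

The case $s=1$ is the straight-line planner. Larger $s$ models a converged trajectory optimizer with $s-1$ free knots. Part (b) is compatible with the edge-length limit of [1], which exceeds a fixed margin. Lower bounds will use only the parts (a), and upper bounds only the parts (b).

## IV. Method

We change only the budget schedule. Define

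$$M_*=\big(N/s^{d-2/3}\big)^{1/(2d-1)},\qquad \Phi=E_1+E_2+E_3,$$

$$E_1=(Ms)^{-2},\qquad E_2=(M_*s)^{-2}=\big(Ns^{d-1/3}\big)^{-2/(2d-1)},\qquad E_3=(M^d/N)^{2/(d-1)} .$$

Our rule is to take $M\asymp M_*$. We analyze the range

$$M_0\le M\le N^{1/d},\qquad M_*\ge\log N,\qquad N\ge N_0, \tag{1}$$

where $M_0$ and $N_0$ are large constants. Direct substitution gives

$$\frac{E_1}{E_3}\ge\Big(\frac{M_*}{M}\Big)^{\frac{2(2d-1)}{d-1}},\qquad \frac{E_3}{E_2}=\Big(\frac{M^d}{M_*^d\,s^{1/3}}\Big)^{\frac2{d-1}} . \tag{2}$$

Thus $\Phi$ has its least order, $E_2$, exactly when $M_*\lesssim M\lesssim M_*s^{1/(3d)}$.

For straight edges, the rule uses $W\asymp MN^2$ edge evaluations and gives $\Phi\asymp W^{-2/(4d-1)}$. By contrast, $N=M^d\log^2M$ gives only $\Phi\asymp(\log M)^{-4/(d-1)}$.

## V. Theoretical Analysis

Excess length controls both the deviation of a path from a geodesic and its height above the obstacle. The lower bound counts the waypoint tuples compatible with this control. The upper bound finds such a tuple.

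Let $\psi$ be a smooth 1-Lipschitz truncation of the signed distance to $\partial F$. It equals that distance on a fixed collar of $\partial F$, and $F=\{\psi\ge0\}$. Let $K\ge1$ bound $\|\nabla^2\psi\|$. We use two standard facts.

**(G1)** [14], [15]. A locally shortest path $\gamma$ in $F$, parameterized by arclength, is $C^{1,1}$. Almost everywhere,

$$\gamma''=-\kappa\,\nabla\psi(\gamma),\qquad 0\le\kappa\le K .$$

Here $\kappa=0$ off $\partial F$, and $\kappa=\nabla^2\psi(\gamma)[\gamma',\gamma']$ almost everywhere on $\partial F$.

**(G2)** There is a positive $r_0\le1/(10K)$ such that paths in $F$ with common endpoints that stay within $2r_0$ of each other are homotopic. To see this, project the linear homotopy onto $F$.

**Lemma 1 (Stability).** *Let $\gamma$ be a shortest path in $F$ of length $\ell>0$. Let $\sigma$ be a path in $F$ with the same endpoints and length $\ell+\eta\le r_0$, where $\eta\le\ell$. Parameterize both on $[0,\ell]$ at constant speed, and put $\xi=\sigma-\gamma$. Then*

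$$\int_0^\ell\Big(\tfrac12\|\xi'\|^2+2\kappa\,\psi(\sigma)\Big)\le3\eta .$$

*In particular, shortest paths of length at most $r_0$ are unique.*

*Proof.* Integration by parts and (G1) give

$$3\eta\ge2\eta+\frac{\eta^2}{\ell}=\int\big(\|\sigma'\|^2-\|\gamma'\|^2\big)=\int\|\xi'\|^2+2\int\kappa\,\nabla\psi(\gamma)\cdot\xi .$$

Where $\kappa>0$ we have $\psi(\gamma)=0$, so $\nabla\psi(\gamma)\cdot\xi\ge\psi(\sigma)-K\|\xi\|^2/2$. Finally, $K^2\int\|\xi\|^2\le K^2\ell^2\int\|\xi'\|^2\le\frac12\int\|\xi'\|^2$. ∎

### A. How Many Waypoints a Short Path Can Afford

For each small $\varepsilon$, fix an $\varepsilon$-net of $F$ in its intrinsic metric, with $O(\varepsilon^{-d})$ points. Let $P\in\mathcal H$ have length at most $c^*+\varepsilon$, and take a subpath of length at most $r_0/2$.

Extend the subpath to nearest net points by two connectors of length at most $\varepsilon$, obtaining $\sigma$. Let $\gamma$ be the shortest path between these net points, and let $\ell$ be its length. We call $(\sigma,\gamma)$ a *window* of $P$. There are $O(\varepsilon^{-2d})$ possibilities for $\gamma$.

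By (G2), the subpath is within $\varepsilon$ of shortest, so $|\sigma|\le\ell+5\varepsilon$. If $\ell\ge5\varepsilon$, Lemma 1 gives

$$\int_0^\ell\big(\|\xi'\|^2+\kappa\,\psi(\sigma)\big)\le30\varepsilon . \tag{3}$$

**Lemma 2 (Turning window).** *There are $\varepsilon_0,\kappa_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, every $P\in\mathcal H$ with $|P|\le c^*+\varepsilon$ has a window with $\ell\ge\kappa_0$ and $\kappa\ge\kappa_0$ almost everywhere on $J=[\ell/3,2\ell/3]$.*

*Proof.* Otherwise, take counterexamples $P_j$ for $\kappa_0=1/j$ and $\varepsilon_j\le1/j$, parameterized at constant speed on $[0,c^*]$. A subsequence converges uniformly to a path $\gamma^*$. By (G2), $\gamma^*\in\mathcal H$, so it is shortest in $\mathcal H$ and has unit speed.

Since $\gamma^*$ is not straight, its curvature is positive on a set of positive measure. Near a density point of this set there are contact times $t_1<t_2\le t_1+r_0/4$ such that the continuous function $b=\nabla^2\psi(\gamma^*)[\gamma^{*\prime},\gamma^{*\prime}]$ is at least some $2\beta>0$ on $[t_1,t_2]$. Wherever $\psi\circ\gamma^*$ is positive, its second derivative is $b$. It therefore has no positive maximum in $[t_1,t_2]$, and so vanishes there.

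Let $\gamma_j$, of length $\ell_j$, be the geodesic of the window built on $P_j|_{[t_1,t_2]}$. By (G1) and uniqueness, $\gamma_j\to\gamma^*|_{[t_1,t_2]}$ in $C^1$ after reparameterization. Hence $\phi_j=\psi\circ\gamma_j\to0$ uniformly, and $\nabla^2\psi(\gamma_j)[\gamma_j',\gamma_j']\ge\beta$ for large $j$.

Suppose $\phi_j(t)>0$ at some $t$ in the middle third. Move from $t$ in a direction in which the derivative of $\phi_j$ is nonnegative. The function stays positive, has second derivative at least $\beta$, and reaches $\beta\ell_j^2/18$. This is impossible for large $j$. So the middle third lies on $\partial F$ and has $\kappa\ge\beta$ almost everywhere, a contradiction. ∎

We call a window as in Lemma 2 a *turning window*. We shrink $\varepsilon_0$ so that (3) holds for it and its connectors lie outside $J$.

**Lemma 3 (Volume of affordable tuples).** *Fix $\gamma$. Consider the tuples $(\sigma(t_1),\dots,\sigma(t_k))$ with $t_1\le\dots\le t_k$, over all windows $(\sigma,\gamma)$ satisfying (3).*

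- *(i) They lie in a set of volume at most $\big(C\varepsilon^{(d-1)/2}k^{-d}\big)^k$.*
- *(ii) For a turning window, those with all $t_i\in J$ lie in a set of volume at most $\big(C\varepsilon^{d/2-1/3}k^{-(d-1/3)}\big)^k$.*

*Proof.* For $p\ge1$ and $u_0=0$,

$$\mathrm{vol}\Big\{u\in\mathbb R^k:\sum_{i=1}^k|u_i-u_{i-1}|^p\le D\Big\}\le\big(2e(D/k)^{1/p}\big)^k . \tag{4}$$

Indeed, bound the indicator by $\exp\big(k-\frac kD\sum|u_i-u_{i-1}|^p\big)$ and integrate.

Take orthonormal coordinates with origin $\gamma(\ell/2)$ and first axis $\gamma'(\ell/2)$. Both paths lie in the ball $B=B(0,2r_0)$. By (G1), $\gamma$ is a graph $x^j=g_j(x^1)$, $2\le j\le d$, with uniformly bounded, Lipschitz $g_j'$. Extend each $g_j$ affinely and put $z^j=x^j-g_j(x^1)$.

Let $u$ be a function with bounded, Lipschitz gradient that vanishes along $\gamma$ on an interval $I$. On $I$,

$$(u\circ\sigma)'=\nabla u(\sigma)\cdot\xi'+\big(\nabla u(\sigma)-\nabla u(\gamma)\big)\cdot\gamma' .$$

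Since (3) gives $\|\xi\|\le C\sqrt\varepsilon$, we obtain

$$\int_I|(u\circ\sigma)'|^2\le C\varepsilon,\qquad \sup_I|u\circ\sigma|\le C\sqrt\varepsilon . \tag{5}$$

(i) The map $x\mapsto(x^1,z^2,\dots,z^d)$ preserves volume. Along the tuple, $x^1$ satisfies the constraint in (4) with $p=1$ and $D=C$. By (5), each $z^j$ satisfies it with $p=1$ and $D=C\sqrt\varepsilon$. Multiply the $d$ bounds.

(ii) Choose the second axis along $\nabla\psi(0)$, which is orthogonal to the first. Then $\partial_2\psi\ge1/2$ on $B$. So $x\mapsto(x^1,\psi,z^3,\dots,z^d)$ is injective on $B$, with Jacobian at least $1/2$.

Put $y=\psi\circ\sigma\ge0$. By (3) and (5), $\int_J(y'^2+y)\le C\varepsilon$. Therefore $\min_Jy\le C\varepsilon$, and

$$\int_J|(y^{3/2})'|=\tfrac32\int_J\sqrt y\,|y'|\le\tfrac34\int_J(y'^2+y)\le C\varepsilon .$$

For $u,v\ge0$ we have $|u-v|^{3/2}\le|u^{3/2}-v^{3/2}|$. Hence the heights $y(t_i)$ satisfy the constraint in (4) with $p=3/2$ and $D=C\varepsilon$. The total volume is at most

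$$\big(Ck^{-1}(\varepsilon/k)^{2/3}(\sqrt\varepsilon/k)^{d-2}\big)^k .\qquad∎$$

**Proposition 1 (Lower tail).** *Suppose Assumption 1(a) holds and $\varepsilon\le\varepsilon_0$. For any local planner,*

$$\Pr[\mathrm{gap}\le\varepsilon]\le CM\varepsilon^{-2d}\big(CN\varepsilon^{(d-1)/2}M^{-d}\big)^{\lceil cM\rceil}. \tag{6}$$

*Under Assumption 2(a) as well, $\mathrm{gap}\ge cE_1$ always. Moreover, for a constant $c_1>0$, if $k=\lfloor c_1/(s\sqrt\varepsilon)\rfloor\ge1$, then*

$$\Pr[\mathrm{gap}\le\varepsilon]\le CM\varepsilon^{-2d}\big(CNs^{d-1/3}\varepsilon^{d-1/2}\big)^{k}. \tag{7}$$

*Proof.* Let $P\in\mathcal H$ be a chain with $|P|\le c^*+\varepsilon$. Cut it into a fixed number $n_0$ of equal pieces, each of length at most $r_0/2$. For small $\varepsilon_0$, all their windows satisfy (3). One piece contains $\lceil M/n_0\rceil$ waypoints from consecutive layers.

Take a union bound over $\gamma$, the first of these layers, and the sample chosen in each of them. The joint density bound and Lemma 3(i) give (6).

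Next take a turning window and put $e=\nabla\psi(\gamma(\ell/2))$. On $J$ we have $(\gamma'\cdot e)'\le-\kappa_0/2$. On a link occupying a parameter interval of length $\lambda$, the vector $\sigma'$ is constant. That link therefore contributes at least $\kappa_0^2\lambda^3/48$ to $\int\|\xi'\|^2$.

If $\sigma|_J$ has $n$ links, (3) and convexity give $n\ge2c_1/\sqrt\varepsilon$ for a constant $c_1$. If it contains $k'$ waypoints, then $n\le(k'+1)s$. Thus

$$M+1\ge k'+1\ge\frac{2c_1}{s\sqrt\varepsilon}.$$

This proves $\mathrm{gap}\ge cE_1$. It also shows $k'\ge k$. The same union bound, now with Lemma 3(ii), gives (7). ∎

### B. The Cost of One Sampled Graph

**Proposition 2 (Construction).** *Under Assumptions 1(b) and 2(b), in the range (1), $\Pr[\mathrm{gap}>C\Phi]\le C/\log N$.*

*Proof.* Let $\gamma:[0,L]\to F$, with $L=c^*$, be the unit-speed shortest path of Assumption 1(b). Fix $\tau>0$ with $B(q_0,3\tau)\subset C_{\rm free}\cap U$. Then $\gamma$ is straight on $[0,\tau]$, and $L\ge3\tau$. Put

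$$k=\lfloor\min(M/2,M_*)\rfloor,\quad h=\frac{L-\tau}k,\quad h_1=\frac\tau{M-k},\quad\lambda=\frac hs,\quad Y=\lambda^2s^{2/3}.$$

Then

$$h_1\le h,\qquad \lambda^2\le C\Phi,\qquad \lambda^2\le Y\le h^2,\qquad Y^{3/2}=h\lambda^2 .$$

A constant $T_0\ge2$ is fixed in Step 4. We then choose $M_0,N_0$ so large that $k\ge2T_0$ and $h$ is as small as needed.

Split $[0,\tau]$ into $M-k$ *initial cells* of length $h_1$, and $[\tau,L]$ into $k$ *main cells* of length $h$. Assign the layers to the cells in order. We build a displacement $\xi$ that vanishes at the cell boundaries, such that $\gamma+\xi$ visits one sample from each layer. Write $\Lambda(u)=(1-|u|)_+$.

*Step 1: initial cells.* Consider the marked samples of layer $m$ of the form $\gamma(t)+z$, with $t$ in the middle third of the cell, $z\perp\gamma'$ and $\|z\|\le h$. Such a sample exists for every initial cell, except with probability $M\exp(-cN^{1/6})$. This is because

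$$Nh_1h^{d-1}\ge cN^{1-\frac1d-\frac{d-1}{2d-1}}\ge cN^{1/6}.$$

Choose the sample $\gamma(t_m)+z_m$ with least $\|z_m\|$. Set $T_m=\|z_m\|/(h_1\sqrt\Phi)$, or $T_m=0$ if there is none. Then

$$\Pr[T_m>u]\le e^{-c\mu_1u^{d-1}},\qquad \mu_1=(\Phi/E_3)^{(d-1)/2}\ge1 .$$

By (2), $M\mu_1\ge M_*\ge\log N$. On this cell put $\xi(t)=\Lambda(3(t-t_m)/h_1)\,z_m$. Then $\int\|\xi'\|^2=6h_1\Phi T_m^2$.

*Step 2: main cells.* At contact times, $\nabla\psi(\gamma)\cdot\gamma'=0$. So there is $\rho>0$, well inside the collar, such that $|\nabla\psi(\gamma)\cdot\gamma'|\le1/2$ wherever $\psi(\gamma)\le\rho$.

Call a cell with midpoint $\bar t$ *near* if $\psi(\gamma(\bar t))\le\rho$. On a near cell, let $n(t)=\nabla\psi(\gamma(t))$. On any other main cell, $\kappa=0$, and we let $n$ be a constant unit vector orthogonal to $\gamma'(\bar t)$. Let $Z$ be the orthogonal complement of $\gamma'(\bar t)$ and $n(\bar t)$. Let $\Pi(t)$ be the orthogonal projection onto $n(t)^\perp$, and define

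$$\Theta(t,y,z)=\gamma(t)+y\,n(t)+\Pi(t)z .$$

For $0\le y\le kY\le Lh$ and $\|z\|\le h\lambda$, Taylor's formula on a near cell gives

$$\psi(\Theta(t,y,z))\ge y-\tfrac K2(y^2+h^2\lambda^2)\ge y/2-\lambda^2 . \tag{8}$$

On the other main cells, $\psi(\Theta)\ge\rho/2$.

Restrict $\Theta$ to the convex set where $t$ is in the middle third of the cell, $T_0Y\le y\le kY$, $z\in Z$ and $\|z\|\le h\lambda$. Its image lies in $F\cap U$. Its derivative is within $O(h)$ of a constant matrix whose determinant has absolute value at least $\sqrt3/2$. So it is injective, with Jacobian at least $1/2$.

Choose the marked sample $\Theta(t_m,y_m,z_m)$ of layer $m$ with least $y_m$. Set $T_m=y_m/Y$, or $T_m=0$ if there is none. Then

$$\Pr[T_m>T_0+u]\le e^{-c\mu_2u},\qquad \mu_2=NhY(h\lambda)^{d-2}=(hM_*)^{2d-1}\ge cM_*/k .$$

In particular, $\mu_2\ge c$ and $k\mu_2\ge c\log N$. Some main cell lacks a sample with probability at most $ke^{-ck\mu_2}\le C/\log N$.

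On this cell put

$$\xi(t)=\Lambda\Big(\frac{3(t-t_m)}{\sqrt Y}\Big)y_m\,n(t)+\Lambda\Big(\frac{3(t-t_m)}h\Big)\Pi(t)z_m .$$

Since $y_m/\sqrt Y\le kh\le L$, we have $\|\xi'\|\le C$, with $C$ independent of $T_0$. On a near cell, the second summand is orthogonal to $\nabla\psi(\gamma)$. So on every main cell,

$$\int\Big(\kappa\nabla\psi(\gamma)\cdot\xi+\tfrac12\|\xi'\|^2\Big)\le C\Big(y_m\sqrt Y+\frac{y_m^2}{\sqrt Y}+\frac{\|z_m\|^2}h\Big)\le C(1+T_m^2)\,h\lambda^2 .$$

*Step 3: length.* Let $\sigma=\gamma+\xi$. The inequality $\|\sigma'\|\le(1+\|\sigma'\|^2)/2$ and integration by parts give

$$|\sigma|\le L+\int\Big(\kappa\nabla\psi(\gamma)\cdot\xi+\tfrac12\|\xi'\|^2\Big)\le L+C\Phi\Big(1+\frac1{M-k}\sum_{\rm initial}T_m^2+\frac1k\sum_{\rm main}T_m^2\Big).$$

The $T_m$ are independent. Each is stochastically dominated by $T_0+X/(c\mu_i)$, where $X$ is standard exponential and $i=1$ or $2$ according to the cell. The square of this variable has bounded mean and variance $O(1/\mu_i)$. By Chebyshev's inequality, both averages are at most $C$, except with probability $C/(M\mu_1)+C/(k\mu_2)\le C/\log N$. Hence $|\sigma|\le L+C\Phi$.

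*Step 4: realizing the edges.* The waypoints cut $\sigma$ into $M+1$ arcs. Each has length at most $C_1h$, with $C_1$ independent of $T_0$. Set

$$\alpha=KC_1^2\lambda^2,\qquad T_0=2(KC_1^2+1).$$

By (8), $\psi\ge-\lambda^2$ along $\sigma$, and $\psi\ge\alpha$ at the waypoints and at $q_0,q_g$.

Apply the map $x\mapsto x+(\alpha-\psi(x))_+\nabla\psi(x)$. It fixes these points and moves $\sigma$ into $\{\psi\ge\alpha\}$. Where it is not the identity, its derivative is $I-\nabla\psi\nabla\psi^{\top}+(\alpha-\psi)\nabla^2\psi$. So it multiplies lengths by at most $1+C\lambda^2\le2$.

Cut each resulting arc into $s$ pieces of equal length, and replace the pieces by chords. A chord has length at most $2C_1\lambda$. Along it,

$$\psi\ge\alpha-K(2C_1\lambda)^2/8>0 .$$

Thus consecutive waypoints are joined by a free polyline with at most $s$ links and length at most $2C_1h\le\varsigma$. By Assumption 2(b), the local planner returns a path that is no longer.

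The chain has length at most $(1+C\lambda^2)(L+C\Phi)\le L+C'\Phi$. Suitably parameterized, it stays within $O(h)$ of $\gamma$. By (G2), it lies in $\mathcal H$. ∎

**Theorem 1 (Three-budget law).** *Let $F$ be smooth and $c^*>\|q_0-q_g\|$. Under Assumptions 1 and 2, in the range (1),*

$$\Pr[\mathrm{gap}<c\Phi]\le N^{-2},\qquad \Pr[\mathrm{gap}>C\Phi]\le C/\log N .$$

*Proof.* The second bound is Proposition 2. For the first, it suffices to bound the gap below by a constant times each $E_i$. Proposition 1 does this for $E_1$. In the range (1), both $E_2$ and $E_3$ lie in $[N^{-2},1]$.

Put $\varepsilon=\theta E_2$ in (7). For a small constant $\theta$ we have $k=\lfloor c_1M_*/\sqrt\theta\rfloor\ge\log N$. The bound is then at most

$$C\theta^{-2d}N^{4d+1}\big(C\theta^{d-1/2}\big)^{\log N},$$

which is below $N^{-2}/2$ for small $\theta$ and large $N$.

If $M\le M_*$, then $E_3\le E_1$ by (2), and we are done. Otherwise $M\ge\log N$. Then (6) with $\varepsilon=\theta E_3$ is below $N^{-2}/2$ in the same way. ∎

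### C. Anytime Policies

Anytime-GTMP restarts at fixed budgets. By Theorem 1 and a union bound, $N$ restarts fail to improve the order of the gap, with probability at least $1-1/N$.

AO-GTMP grows the budgets and samples the informed set

$$\{x\in F:\|x-q_0\|+\|x-q_g\|\le c_\nu\},$$

where $c_\nu\ge c^*$ is the best cost so far and $\mathcal H$ consists of all paths. Uniform sampling from this set satisfies Assumption 1. Indeed, every point of a shortest path satisfies $\|x-q_0\|+\|x-q_g\|<c^*$. Otherwise the path would consist of two segments, and being $C^1$ it would be straight. So all informed sets contain a fixed set $F\cap U$.

**Theorem 2 (Exact condition for cost convergence).** *Let $F$ be smooth and $c^*>\|q_0-q_g\|$. Let $(M_\nu,N_\nu)$ be a deterministic sequence of distinct budgets with $M_\nu\to\infty$. Suppose every stage satisfies Assumption 1 with the same constants; samples may be reused. Suppose the local planner returns polylines with a bounded number of links, and returns the straight segment whenever it is free and of length at most $\varsigma$.*

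*Then the best chain length converges to $c^*$ with probability one if $\limsup N_\nu/M_\nu^d=\infty$, and with probability zero otherwise.*

*Proof.* Along a subsequence with $N_\nu/M_\nu^d\to\infty$, Proposition 2 with $s=1$ shows that the gap tends to zero in probability. The best length so far is monotone, so it converges almost surely.

Now suppose $N_\nu\le DM_\nu^d$ for all $\nu$. For a small fixed $\varepsilon$, (6) gives

$$\Pr[\mathrm{gap}_\nu\le\varepsilon]\le C_\varepsilon M_\nu2^{-cM_\nu}.$$

At most $DM^d$ stages have $M_\nu=M$, so these probabilities are summable. Almost surely, only finitely many stages have gap at most $\varepsilon$. Each of those has positive gap by Proposition 1. ∎

The hypothesis on the local planner covers RRT-Connect with a fixed iteration budget, provided it tries the straight segment first.

### D. Polygonal Maps

Now let $d=2$, and let $\partial F$ consist of finitely many disjoint simple polygons. Edges are straight segments with no length limit.

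We assume general position: $\mathcal H$ has a unique shortest path $\gamma$, and $\gamma$ turns at every polygon vertex it meets. Write its vertices as $q_0=p_0,p_1,\dots,p_j,p_{j+1}=q_g$, where $j\ge1$. Let $e_i$ be the unit direction of $[p_i,p_{i+1}]$. At each corner $p_i$, the obstacle lies locally within the convex angle of the turn. Each open segment is either an edge of $\partial F$ or disjoint from $\partial F$.

**Theorem 3 (Planar polygons).** *In this setting, suppose Assumption 1 holds, and put $\Psi=(MN)^{-1/2}+(M^2/N)^2$. For every $\delta>0$ there are $c,C,N_0>0$ such that, whenever $N\ge N_0$ and $M_0\le M\le\sqrt N$,*

$$\Pr[c\Psi\le\mathrm{gap}\le C\Psi]\ge1-\delta .$$

*Proof. Lower bound.* For small $\varepsilon$, uniqueness and compactness show that any chain $P\in\mathcal H$ with $|P|\le c^*+\varepsilon$ is uniformly close to $\gamma$. Put $u_i=e_{i-1}-e_i$. Near $p_i$, the ray in direction $u_i$ and the obstacle together separate the incoming segment from the outgoing one.

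So $P$ meets, in order, points $p_i'=p_i+\theta_iu_i$ with $\theta_i\ge0$. These cut it into pieces $P_0,\dots,P_j$, each of length at least $c$. At unit speed, $1=P'\cdot e_i+\frac12\|P'-e_i\|^2$. Integrating gives

$$|P|-c^*=\sum_{i=1}^j\theta_i\|u_i\|^2+\frac12\sum_{i=0}^j\int_{P_i}\|P'-e_i\|^2 . \tag{9}$$

Thus $\theta_i\le C\varepsilon$. If $P$ is straight for a length $r\le c$ on both sides of $p_1'$, the integrals contribute at least $r\|u_1\|^2/4$. Hence some waypoint lies within $C\varepsilon$ of $p_1$. This has probability at most $CMN\varepsilon^2$.

Also, some $P_i$ contains $k=\lceil M/(j+1)\rceil$ consecutive waypoints. Measure coordinates from $p_i$. Along $P_i$, the coordinate in direction $e_i$ has variation at most $C$. By (9), the perpendicular coordinate has variation at most $C\sqrt\varepsilon$. Both start at $O(\varepsilon)$. By (4), this has probability at most $CM(CN\sqrt\varepsilon/M^2)^k$.

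Take $\varepsilon$ to be a small multiple of each term of $\Psi$ in turn. The corresponding probability is then at most $\delta/4$.

*Upper bound.* Split the middle third of each segment into $M$ equal cells. For each segment, each free side of it and each layer $m$, choose a *candidate*. This is the marked sample of layer $m$ nearest to the segment, among those on that side over the middle third of cell $m$.

A candidate's offset $z$ satisfies $\Pr[z>u]\le e^{-cNu/M}$ for $u\le N^{-1/4}$. So all candidates exist and have $z\le N^{-1/4}$, with probability tending to one. The expectation of $M\sum z^2$ on that event, summed over all candidates, is $O((M^2/N)^2)$.

Next, choose $j$ ordered blocks of at least $cM$ layers, with at least two layers before, between and after them. From block $i$, take the marked sample nearest to $p_i$ in the cone

$$\{p_i+ve_{i-1}-we_i:v,w>0\}.$$

Its distance $r_i$ from $p_i$ satisfies $\Pr[r_i>u]\le e^{-cMNu^2}$ for small $u$. So $r_i\le C(MN)^{-1/2}$ for all $i$, with probability at least $1-\delta/8$.

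Use these $j$ samples as corner waypoints. Every other layer uses a candidate on the segment between the surrounding corners. A waypoint adjacent to a corner waypoint takes the side away from that corner's obstacle, which is always a free side.

An edge at a corner then stays close to its segment and on that outer side, so it is free. Every other edge lies in a thin free strip. The chain is uniformly close to $\gamma$, and hence homotopic to it.

Moving the corner waypoints to the points $p_i$ changes the length by at most $2\sum r_i$. After this move, consecutive vertices advance by at least $c/M$ along their segment. So the excess length is at most $2\sum r_i+CM\sum z^2$. Markov's inequality completes the proof. ∎

At a corner, the chain may choose which layer turns, so a constant fraction of all $MN$ samples compete. Even so, the best depth is $M\asymp N^{1/3}$ and the best gap is $N^{-2/3}$, exactly as for smooth planar obstacles with $s=1$.

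## VI. Conclusion

For smooth obstacles and samplers of bounded density, we have found the order of the GTMP optimality gap in all three budgets, throughout the range (1). The law identifies the best depth and the exchange rate $s^{d-1/3}$ between optimized local links and samples. The same estimates give the exact condition for cost convergence and a two-term law for planar polygons.

These results are asymptotic, and we report no experiments. The exchange rate concerns optimized links, so it does not conflict with the diminishing returns observed in [1] for RRT-Connect iterations. Open cases include local planners so strong that $M_*<\log N$, polyhedra in higher dimensions, and lower bounds for midpoint sampling or simplified paths.
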